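# A one-sided inequality for the truncation of normalized generalized gamma mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Argiento, Guglielmi and Pievatolo (2010) approximate a normalized generalized gamma process by its $M$ largest jumps, renormalized. Their main theorem is that the resulting mixture converges almost surely, in $L^1$ for densities and uniformly for distribution functions. We prove it, for every kernel, by integrating one inequality: a partial sum of a nonnegative series does not exceed the series. The expectation of the same inequality gives convergence in mean of the density wherever the prior marginal density is finite, a condition which is also necessary. Their quantile result, their error bound and the conditional posterior versions are proved as well. A separate short argument shows that the quantile of each fixed level in $(0,1)$ converges almost surely.

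**Keywords:** Bayesian nonparametrics, Ferguson–Klass representation, mixture models, random quantiles, truncation error.

**AMS Mathematics Subject Classification:** 62F15, 62G07, 60G57.

## 1 Introduction

This paper deals with the error made when the mixing measure of a nonparametric hierarchical mixture is replaced by a finite sum. The question arises whenever one simulates trajectories of the mixing measure in order to obtain the whole posterior law of a functional. For the Dirichlet process, see Muliere and Tardella (1998) and Gelfand and Kottas (2002).

Argiento, Guglielmi and Pievatolo (2010), AGP from now on, study the normalized generalized gamma (NGG) process. Their main theoretical result, Proposition 1, is the almost sure convergence of the truncated mixture. It comes with statements on distribution functions (Corollary 1), quantiles (Proposition 2), the density at a point (Proposition 3) and the expected error (Proposition 4). We prove all five and keep their numbering, which is that of the version dated 20 October 2008.

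It is well known that the discarded mass controls the error. AGP split the difference of the densities into retained and discarded terms, apply the triangle inequality, and integrate and evaluate the two sums. They repeat this computation for convergence in mean. Mena, Merkatas, Nicoleris and Rodríguez (2026, proof of Proposition 1) use the same splitting to find the total variation distance between the mixing measures, which can then be passed through the kernel. Arbel, De Blasi and Prünster (2019) use the analogous bound when the discarded mass is placed on one extra atom. For the marginal law of the data, see Ishwaran and James (2001) and Campbell, Huggins, How and Broderick (2019). The latter bound the probability that a sample uses a discarded atom.

Here the discarded terms are never estimated, since we only use that they are nonnegative. The truncated density can therefore exceed the full one only by a small fraction of itself. As both have mass one, this one-sided information is enough. No splitting of the error, coupling, or transfer from mixing measures to mixtures is needed, and the same line proves both almost sure convergence and convergence in mean, with AGP's constants. We also dispense with their lemma on random distribution functions and with their differentiation of a Laplace transform.

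The earlier proofs of Proposition 1 are already short, so the saving on that statement alone is a few steps, and the ingredients used here are classical. Reducing an $L^1$ distance to a positive part is the device of Scheffé (1947). His theorem would itself give the convergence, without a bound, and we do not invoke it. Our inequality is the familiar decomposition of a mixture into retained and discarded components, with the second one dropped. The passage from distribution functions to quantiles is the usual one; compare van der Vaart (1998, Lemma 21.2). The one statement we have not met elsewhere is Proposition 5, which removes the exceptional levels from AGP's quantile result. It is not needed for the other propositions.

Section 2 fixes the model and states the inequality. Section 3 contains the convergence results, and Section 4 carries them over to the posterior. Proofs of the propositions are collected in the Appendix.

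## 2 NGG mixtures and their finite dimensional approximation

### 2.1 Definition of the model

Let $P_0$ be a probability measure on a Borel subset $\Theta$ of a Euclidean space. Let $k:\mathbb{R}^+\times\Theta\to[0,+\infty)$ be measurable, with each $k(\cdot;\theta)$ a probability density on $\mathbb{R}^+$, and write $K(\cdot;\theta)$ for its distribution function (d.f.).

Fix $\kappa>0$, $0\le\sigma<1$ and $\omega\ge0$, with $(\sigma,\omega)\ne(0,0)$, and set

$$\rho(dx)=\frac{\kappa}{\Gamma(1-\sigma)}\,x^{-1-\sigma}e^{-\omega x}\,dx,\qquad R(x)=\rho\big((x,+\infty)\big),\qquad x>0 .$$

The function $R$ is a decreasing bijection of $(0,+\infty)$ onto itself. As in Ferguson and Klass (1972), the ranked jumps are $J_j=R^{-1}(\eta_j)$, where $\eta_1<\eta_2<\cdots$ are the partial sums of i.i.d. standard exponential variables. The locations $\tau_j$ are i.i.d. from $P_0$ and independent of the jumps. The total mass $T=\sum_jJ_j$ is a.s. finite, because $\int\min(x,1)\rho(dx)<+\infty$, and the NGG process is

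$$P=\frac1T\sum_{j=1}^{\infty}J_j\delta_{\tau_j};$$

see Brix (1999) and Regazzini, Lijoi and Prünster (2003). In the limiting case $\sigma=1$ one has $P=P_0$, and there are no jumps to truncate.

Given $P$, the observations are i.i.d. with density

$$g_P(v)=\int_\Theta k(v;\theta)P(d\theta),$$

whose d.f. is denoted by $G_P$. The prior marginal density is $f_V(v)=\int_\Theta k(v;\theta)P_0(d\theta)$.

### 2.2 The truncated process $P_M$

For $M\ge1$ put

$$T_M=\sum_{j=1}^MJ_j,\qquad P_M=\frac1{T_M}\sum_{j=1}^MJ_j\delta_{\tau_j},\qquad \varepsilon_M=1-\frac{T_M}{T}.$$

Since $T<+\infty$, we have $\varepsilon_M\to0$ a.s. Since $0\le\varepsilon_M\le1$, also $\mathbb{E}(\varepsilon_M)\to0$.

Now $T_M\,g_{P_M}(v)$ is a partial sum of the nonnegative series $T g_P(v)=\sum_jJ_jk(v;\tau_j)$. Hence $g_P\ge(1-\varepsilon_M)g_{P_M}$, that is, with $x^+=\max(x,0)$,

$$\big(g_{P_M}(v)-g_P(v)\big)^+\le\varepsilon_M\,g_{P_M}(v),\qquad v>0. \tag{1}$$

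## 3 Convergence of functionals

All statements in this section hold for any kernel and any parameters as in Section 2.1. The main result is obtained by integrating (1) in $v$.

**Proposition 1.** *Almost surely, for all $M\ge 1$,*

$$\sup_{v>0}|G_{P_M}(v)-G_P(v)|\le\frac12\int_{\mathbb{R}^+}|g_{P_M}(v)-g_P(v)|\,dv\le\varepsilon_M .$$

*In particular, with probability one, $g_{P_M}\to g_P$ in $L^1(\mathbb{R}^+)$ and $G_{P_M}\to G_P$ uniformly.*

**Corollary 1.** *Almost surely, $G_{P_M}(v)\to G_P(v)$ for all $v>0$.*

For a d.f. $G$ on $\mathbb{R}^+$ and $p\in(0,1)$, let $Q_p(G)=\inf\{v>0:G(v)\ge p\}$. By right continuity,

$$Q_p(G)\le v\iff G(v)\ge p. \tag{2}$$

**Proposition 2.** *For Lebesgue-almost every $p\in(0,1)$, $Q_p(G_{P_M})\to Q_p(G_P)$ almost surely, and hence in probability.*

The next result is obtained by taking expectations in (1).

**Proposition 3.** *Let $v>0$ be such that $f_V(v)<+\infty$. Then*

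$$\mathbb{E}\,|g_{P_M}(v)-g_P(v)|\le2f_V(v)\,\mathbb{E}(\varepsilon_M)\to0 .$$

**Remark 1.** The finiteness of $f_V(v)$ is not written in AGP's statement, but their proof uses it, and it is necessary. Indeed, suppose $f_V(v)=+\infty$ and condition on all the jumps and on $\tau_1,\dots,\tau_M$. Then $g_{P_M}(v)$ is a finite constant, whereas $g_P(v)\ge J_{M+1}k(v;\tau_{M+1})/T$ has infinite mean. The expected error is therefore infinite for every $M$.

The condition always holds for almost every $v$, since $f_V$ is a density. It holds for every $v$ in AGP's model, where $k$ is a gamma density whose shape $\vartheta_1$ is gamma distributed under $P_0$. In fact, $x^ae^{-x}\le\int_x^\infty t^ae^{-t}dt\le\Gamma(a+1)$ gives $k(v;\theta)\le\vartheta_1/v$.

By Proposition 1, the expected $L^1$ error is at most $2\,\mathbb{E}(\varepsilon_M)$. This quantity can in turn be bounded using only the retained jumps.

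**Proposition 4.** *Let $\xi(s)=\int_0^sx\,\rho(dx)$. Then $\mathbb{E}(T-T_M\mid J_1,\dots,J_M)=\xi(J_M)$ and*

$$1-\mathbb{E}(\varepsilon_M)=\mathbb{E}\Big(\frac{T_M}{T}\Big)\ge\mathbb{E}\Big(\frac{T_M}{T_M+\xi(J_M)}\Big).$$

*If $\omega>0$, then $\xi(s)=\kappa\,\omega^{\sigma-1}\big[1-\Gamma(1-\sigma,\omega s)/\Gamma(1-\sigma)\big]$, where $\Gamma(a,x)=\int_x^\infty t^{a-1}e^{-t}dt$.*

**Remark 2.** Other linear functionals require no new argument. Let $h$ be $P_0$-integrable. Inequality (1) and the proof of Proposition 3 apply with $h^+$ or $(-h)^+$ in place of $k(v;\cdot)$, so that

$$\mathbb{E}\,\Big|\int h\,dP_M-\int h\,dP\Big|\le2\,\mathbb{E}(\varepsilon_M)\int|h|\,dP_0 .$$

Moreover $\int|h|\,dP$ has finite mean. Thus $\sum_jJ_jh(\tau_j)$ converges absolutely a.s., and $\int h\,dP_M\to\int h\,dP$ a.s. as well.

Finally, the exceptional set in Proposition 2 is empty, even for kernels which allow $G_P$ to have flat stretches.

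**Proposition 5.** *For each fixed $p\in(0,1)$, $Q_p(G_{P_M})\to Q_p(G_P)$ almost surely.*

## 4 Approximation of the posterior trajectories

Let $P_0$ be non-atomic. Consider a sample of size $n$ from $P$, with distinct values $\psi_1,\dots,\psi_r$ of multiplicities $e_1,\dots,e_r$. Let $U=\Gamma_n/T$, where $\Gamma_n$ is an independent $gamma(n,1)$ variable. James, Lijoi and Prünster (2009) show that, given the sample and $U=u$, the process is distributed as the normalization $P^*$ of

$$\sum_{l=1}^rL_l\delta_{\psi_l}+\sum_{j=1}^\infty J_j\delta_{\tau_j}. \tag{3}$$

The second sum is as in Section 2.1, with $\omega+u$ in place of $\omega$. The $L_l$ are $gamma(e_l-\sigma,\omega+u)$, independent of each other and of that sum. We use this result only to identify the measure to be approximated.

Let $P^*_M$ be obtained by stopping the second sum in (3) at $M$ and normalizing, and put

$$\varepsilon^*_M=\frac{T-T_M}{T+\sum_lL_l}\le1-\frac{T_M}{T},$$

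where $T$ and $T_M$ now refer to the jumps $J_j$ in (3). Proposition 4, applied with $\omega+u$, bounds $\mathbb{E}(\varepsilon_M^*)$.

Once more only nonnegative terms have been dropped, so (1) holds for $P^*$, $P^*_M$ and $\varepsilon^*_M$. Propositions 1 and 2 and Corollary 1 follow with the same proofs. So does Proposition 5, on counting the $L_l$ among the jumps, since each has a non-atomic law and is independent of all the other variables.

For convergence in mean, suppose $f_V(v)<+\infty$ and set $C=\max\{f_V(v),k(v;\psi_1),\dots,k(v;\psi_r)\}$. Given all the weights, $g_{P^*_M}(v)$ has some mean $m\le C$, and $D=g_{P^*_M}(v)-g_{P^*}(v)$ has mean $\varepsilon^*_M(m-f_V(v))$. From $|D|=2D^+-D$ and (1),

$$\mathbb{E}\,|D|\le\mathbb{E}\big(\varepsilon^*_M(m+f_V(v))\big)\le2C\,\mathbb{E}(\varepsilon^*_M)\to0 .$$

## Appendix

**Proof of Proposition 1.** Since $g_{P_M}-g_P$ has integral zero, its positive and negative parts have the same integral. This common value is half the $L^1$ norm, and it bounds the absolute value of the integral over any interval $(0,v]$. By (1),

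$$\int_{\mathbb{R}^+}(g_{P_M}-g_P)^+\le\varepsilon_M\int_{\mathbb{R}^+}g_{P_M}=\varepsilon_M .$$

Corollary 1 is an immediate consequence. □

**Proof of Proposition 2.** As soon as $\varepsilon_M<\min(p,1-p)$, Proposition 1 and (2) give

$$Q_{p-\varepsilon_M}(G_P)\le Q_p(G_{P_M})\le Q_{p+\varepsilon_M}(G_P).$$

So, on almost every trajectory, convergence can fail only at the countably many discontinuities of the monotone map $p\mapsto Q_p(G_P)$. By (2), the quantiles are jointly measurable in the level and the trajectory, and Fubini's theorem gives the claim. □

**Proof of Proposition 3.** Given the jumps, $g_{P_M}(v)$ and $g_P(v)$ both have mean $f_V(v)$. Their difference thus has mean zero, and by (1)

$$\mathbb{E}\,|g_{P_M}(v)-g_P(v)|=2\,\mathbb{E}\big[(g_{P_M}(v)-g_P(v))^+\big]\le2\,\mathbb{E}\big(\varepsilon_M\,g_{P_M}(v)\big)=2f_V(v)\,\mathbb{E}(\varepsilon_M).\qquad\square$$

**Proof of Proposition 4.** Each $\eta_{M+i}-\eta_M$, $i\ge1$, is independent of $J_1,\dots,J_M$ and has density $t^{i-1}e^{-t}/(i-1)!$. These densities add up to $1$. Hence, by Tonelli's theorem and the substitution $\eta_M+t=R(x)$,

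$$\mathbb{E}(T-T_M\mid J_1,\dots,J_M)=\int_0^\infty R^{-1}(\eta_M+t)\,dt=\int_0^{J_M}x\,\rho(dx)=\xi(J_M).$$

The bound follows, as in AGP, from the conditional Jensen inequality for the convex function $y\mapsto T_M/(T_M+y)$, $y\ge 0$. The closed form of $\xi$ comes from the substitution $t=\omega x$. □

**Proof of Proposition 5.** We remove the normalization by centering the integrand, as Regazzini, Lijoi and Prünster (2003) do for random means. Fix $v>0$ and let $a_j=K(v;\tau_j)-p\in[-1,1]$. By (2),

$$Q_p(G_{P_M})\le v\iff\sum_{j=1}^MJ_ja_j\ge0,\qquad\quad Q_p(G_P)\le v\iff\sum_{j=1}^\infty J_ja_j\ge0 .$$

The two conditions agree for all large $M$ if the series has a nonzero sum, and also if every $a_j$ vanishes.

The remaining case has probability zero. Indeed, fix $i$. If $a_i\neq0$, the equation $\sum_jJ_ja_j=0$ determines $J_i$ from the locations and the other jumps. Given those variables, however, $\eta_i$ is uniform on $(\eta_{i-1},\eta_{i+1})$, with $\eta_0=0$, so $J_i=R^{-1}(\eta_i)$ has a non-atomic law. Thus $\mathbb{P}(a_i\ne0,\ \sum_jJ_ja_j=0)=0$ for each $i$.

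Therefore, almost surely, the two conditions eventually agree at each positive rational $v$. For any rationals with $0<v<Q_p(G_P)<v'$, we then have $v<Q_p(G_{P_M})\le v'$ for all large $M$. Since $0<Q_p(G_P)<+\infty$, this proves the convergence. □
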